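# A two-sided maximal inequality for arbitrary kernel families in scalar diffusions, and in jump-diffusions on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a continuously observed scalar diffusion, the stochastic term in the numerator of a kernel drift estimator has the form $\int f(X)\sigma(X)\,dW$. We study the supremum of these integrals over time and over an arbitrary countable, nonrandom class of functions. We prove that its moments agree with those of the Gaussian width of the class in $L^2$ of the local time, up to factors depending only on the order of the moment. This holds at every stopping time, for every continuous local martingale and every nonexplosive diffusion with locally bounded drift, $\sigma$ and $1/\sigma$. No recurrence, stationarity or entropy condition is needed. For gamma kernels with a fixed bandwidth, we obtain the order of the supremum explicitly on the whole half-line. For finite-activity jump-diffusions with locally bounded intensity, the equivalence holds for classes supported in a compact subinterval, with constants that depend on the model near that interval but not on the class or the horizon. An example shows that absolute constants are impossible in the presence of jumps.

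## 1. Introduction

Kernel smoothing is a standard way to recover the coefficients of a continuous-time model without choosing a parametric form. Stanton (1997) applied it to interest rates. Bandi and Phillips (2003) and Bandi and Nguyen (2003) replaced stationarity by recurrence. In their theory, the error at one point behaves like that of a Gaussian regression whose sample size is the local time at that point.

Asymmetric kernels were introduced to make smoothing reliable near a boundary and where data are sparse. Chen (2000) proposed gamma kernels for densities, Gospodinov and Hirukawa (2012) used them for diffusions, and Hanif (2016) studied gamma and beta kernels for recurrent jump-diffusions. The limit theorems of the last paper concern one design point and one bandwidth sequence at a time. To assess a fitted curve, one needs to know whether local time also governs the error over a whole family of kernels. This should include regions that the path has seldom visited, where no ergodic theorem is of help.

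Consider first the diffusion

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t. \tag{1.1}$$

Let $W^*$ be a Brownian motion independent of $X$, and let $\mathcal F$ be a class of functions. The question is whether

$$E\sup_{f\in\mathcal F}\Big|\int_0^T f(X_t)\sigma(X_t)\,dW_t\Big|^2\ \asymp\ E\sup_{f\in\mathcal F}\Big|\int_0^T f(X_t)\sigma(X_t)\,dW^*_t\Big|^2. \tag{1.2}$$

On the right, one may condition on $X$ and use Gaussian process theory. On the left, the noise has itself generated the design.

Earlier uniform bounds use ergodic averaging or a nonrandom metric. Nishiyama (1999) bounded families of martingales through a fixed metric that dominates their quadratic variation. The closest statistical result is that of van der Vaart and van Zanten (2005). For diffusions with finite speed measure, they showed that a class is Donsker exactly when its Gaussian limit is tight. Aeckerle-Willems and Strauch (2021) proved concentration inequalities for ergodic diffusions, and Gao, Kanaya, Li, and Tjøstheim (2015) obtained uniform kernel rates for null recurrent chains. There is an obstacle to going further. For general adapted integrands in a Banach space, (1.2) characterizes the UMD property (Garling, 1986; see also van Neerven, Veraar, & Weis, 2007), which $\ell^\infty$ lacks. Even indicators of half-lines can violate the uniform martingale law of large numbers (Rakhlin, Sridharan, & Tewari, 2015).

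We show that this obstacle disappears for functions of the state of a scalar diffusion. Under local boundedness and nondegeneracy of the coefficients, (1.2) holds with absolute constants for every countable nonrandom class of square-integrable integrands. The underlying inequality holds for all moments and stopping times, and for all continuous local martingales. It extends the local time bound of Barlow and Yor (1981) from half-lines to arbitrary classes. With finitely many jumps in bounded intervals, we prove the same equivalence on compact sets, with constants depending on the set and the local coefficients. All results concern continuous observation and the Brownian part of the error.

Several ingredients are borrowed. Bass (1987) and Davis (1987) derived the Barlow–Yor inequalities by the good-lambda method of Burkholder (1973). Their argument uses scale invariance, which a general class does not have. Marcus and Rosen (1996) studied families of additive functionals through Gaussian chaos. We also use chaos decoupling (Kwapień, 1987) and the resampling device of Costello, Tao, and Vu (2006). The main new steps are a reverse decoupling inequality for the chaos in the Ray–Knight theorem and the use of hitting times calibrated to the class.

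Section 2 describes the model and the estimators. Section 3 lists the assumptions, the preliminary lemmas and the results. Section 4 gives the proofs.

## 2. Jump-diffusion model, asymmetric kernels and Gaussian width

Let $X$ take values in an open interval $\mathcal D$ and satisfy

$$dX_t=\mu_0(X_t)\,dt+\sigma(X_t)\,dW_t+dJ_t. \tag{2.1}$$

From state $x$, the process $J$ jumps at rate $\lambda(x)$, by an amount $c(x,y)$ with $y$ drawn from a law $\Pi$. In the notation of Hanif (2016), $\mu_0=\mu-\lambda\int c(\cdot,y)\Pi(dy)$. The case $\lambda=0$ is (1.1).

The gamma and beta kernels with design point $x$ and bandwidth $b$ are

$$K^G_{x,b}(u)=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad K^B_{x,b}(u)=\frac{u^{x/b}(1-u)^{(1-x)/b}}{B(x/b+1,(1-x)/b+1)}.$$

A continuous record reveals the jumps, so they can be removed, as threshold estimators do approximately (Mancini & Renò, 2011). For a kernel $K$, the resulting Nadaraya–Watson estimator of $\mu_0$ is

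$$\frac{\int_0^TK(X_t)\,d(X-J)_t}{\int_0^TK(X_t)\,dt}=\frac{\int_0^TK(X_t)\mu_0(X_t)\,dt}{\int_0^TK(X_t)\,dt}+\frac{U_T(K)}{\int_0^TK(X_t)\,dt},$$

where

$$U_t(f)=\int_0^tf(X_s)\,dM_s,\qquad M_t=\int_0^t\sigma(X_s)\,dW_s.$$

The first ratio is a local average of the drift, and the denominator is observed. We study $U$. We also allow $X$ to be any continuous local martingale, in which case $M=X$.

The local time $L_X(t,a)$ is the density of the measure

$$\rho_t(A)=\int_0^t1_A(X_s)\,d\langle M\rangle_s.$$

For a measure $\rho$, let $Z_\rho$ be the centered Gaussian process on $L^2(\rho)$ with covariance $\int fg\,d\rho$. The *Gaussian width* of $\mathcal F$ is $w(\rho)=E\sup_{f\in\mathcal F}|Z_\rho(f)|$. Since $Z_{\rho+\rho'}$ is an independent sum of $Z_\rho$ and $Z_{\rho'}$,

$$w(\rho)\le w(\rho+\rho')\le w(\rho)+w(\rho'),\qquad w(r\rho)=\sqrt r\,w(\rho). \tag{2.2}$$

We compare the two nondecreasing processes

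$$V_t=\sup_{s\le t}\sup_{f\in\mathcal F}|U_s(f)|,\qquad G_t=w(\rho_t).$$

Their values at $t=\infty$ are their limits. The process $G$ depends on the path only through its local time.

## 3. Assumptions and main results

The filtration satisfies the usual conditions. The letter $C$ denotes an absolute constant unless stated otherwise, and $\|\cdot\|$ is the maximum norm on $\mathbb R^d$.

**A1.** The functions $\mu_0$, $\sigma$, $1/\sigma$ and $\lambda$ are Borel and locally bounded on $\mathcal D$. The solution of (2.1) is strong Markov. It stays in $\mathcal D$ together with its left limits, and it has finitely many jumps in bounded time intervals.

**Remark 1** The initial law is arbitrary. The process may be transient, and $\sigma$ may tend to zero at the endpoints of $\mathcal D$.

**A2.** The class $\mathcal F$ is a countable, nonrandom set of Borel functions, and $\int f^2d\rho_t<\infty$ almost surely for each $f\in\mathcal F$ and $t<\infty$.

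**Remark 2** The class may contain kernels of any shapes, design points and bandwidths, multiplied by any nonrandom weights. Weights computed from the path are not covered.

We use two known results. The first is the Ray–Knight theorem (Rogers & Williams, 2000, Section VI.52). The second is the comparison form of the majorizing measure theorem (Talagrand, 1987).

**Lemma 1** Let a Brownian motion start at $0$, and let $L^y$ be its local time when it first hits $a>0$. Then $x\mapsto L^{a-x}$, $x\ge0$, is a Markov process. On $[0,a]$ it has the law of $|\varphi|^2$, where $\varphi$ is a planar Brownian motion started at $0$. After $a$ it continues as a squared Bessel process of dimension zero.

**Lemma 2** Let $\mathcal F\subset L^2(\rho)$ be finite. Suppose that $Y$ is linear on the span of $\mathcal F$ and that $Ee^{Y(f)}\le\exp(\frac12\int f^2d\rho)$ on this span. Then $E\max_{f\in\mathcal F}|Y(f)|\le Cw(\rho)$.

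The next two lemmas are proved in Section 4. Sharper forms of Lemma 3(i) are known (Latała & Oleszkiewicz, 1999).

**Lemma 3** Let $u,v$ be independent centered Gaussian vectors in separable Banach spaces, and let $\eta>0$.

(i) For a continuous seminorm $q$, we have $P(q(u)<\eta Eq(u))\le2\eta^{1/2}$.

(ii) For a continuous bilinear map $Q$ into $\mathbb R^d$, we have $P(\|Q(u,v)\|<\eta E\|Q(u,v)\|)\le4\eta^{1/4}$.

**Lemma 4** Let $g\in C^1([0,a];\mathbb R^d)$, and let $\varphi,\varphi^*$ be independent planar Brownian motions started at $0$. Put

$$h(g)=E\Big\|\int_0^ag\,\varphi\cdot d\varphi^*\Big\|,\qquad Q(u,v)=\int_0^ag'(x)u(x)v(x)\,dx.$$

(i) We have $E\|\int_0^ag\,\varphi\cdot d\varphi\|\le2h(g)$.

(ii) Let $\bar g$ be the mean of $g$ on $[a/2,a]$. If $u$ is a Brownian motion and $v$ is an independent Brownian bridge on $[0,a]$, then $h(g-\bar g)\le CE\|Q(u,v)\|$.

Our main result is the following.

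**Theorem 1** Let $X$ be a continuous local martingale, or a diffusion satisfying A1 with $\lambda=0$. Assume A2. For every stopping time $\tau\le\infty$ and every $0<p<\infty$,

$$C_p^{-1}\,EG_\tau^p\ \le\ EV_\tau^p\ \le\ C_p\,EG_\tau^p, \tag{3.1}$$

where $C_p$ depends only on $p$. Moreover, for all $z>0$ and $R\ge1$,

$$P\big(\min(V_\tau,G_\tau)<z,\ \max(V_\tau,G_\tau)>Rz\big)\le\varepsilon(R), \tag{3.2}$$

with $\varepsilon(R)=CR^{-1/32}$.

**Remark 3** If $X$ is a continuous local martingale and $\mathcal F$ consists of indicators of half-lines, then $G_t$ is comparable to $\langle X\rangle_t^{1/2}$. Tanaka's formula turns (3.1) into the Barlow–Yor upper bound for $\sup_aL_X(\tau,a)$. For a general class and any nonrandom measure $\nu$ dominating $\rho_t$, (2.2) gives $G_t\le w(\nu)\|d\rho_t/d\nu\|_\infty^{1/2}$. Thus the upper bounds obtained by dominating the local time also follow from (3.1).

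With jumps, the equivalence persists on compact sets, however many jumps occur.

**Theorem 2** Assume A1 and A2, and suppose that all functions in $\mathcal F$ vanish outside a compact interval $S\subset\mathcal D$. Then (3.1) and (3.2) hold with a finite constant $C_p$ and a function $\varepsilon(R)$ that tends to zero as $R\to\infty$. These may depend on $S$ and on $\mu_0,\sigma,\lambda$ in a neighborhood of $S$. They do not depend on $\mathcal F$, $\tau$, the initial law or the jump sizes.

Without a restriction on the supports, jumps have a cost.

**Theorem 3** (i) Assume A1 and A2, and let $N_\tau$ be the number of jumps up to a finite stopping time $\tau$. Then

$$EV_\tau\le CE[(N_\tau+1)G_\tau],\qquad EG_\tau\le CE[(N_\tau+1)V_\tau].$$

(ii) For every $n$ there are a model satisfying A1 with $\mu_0=0$ and $\sigma=\lambda=1$, a finite class $\mathcal F$, and a stopping time with $N_\tau\le n$, such that $EV_\tau\ge n/2$ and $EG_\tau\le6\sqrt n$.

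We do not determine the best power of $N_\tau$ between $1/2$ and $1$.

**Corollary 1** Assume A1 and A2, and suppose that $E\int f^2d\rho_T<\infty$ for each $f\in\mathcal F$. If $\lambda=0$, then (1.2) holds with absolute constants. In the setting of Theorem 2, it holds with constants independent of $\mathcal F$ and $T$.

**Corollary 2** Take any sequence of processes, classes and stopping times as in Theorem 1, with terminal values $V^{(n)}$ and $G^{(n)}$. For any constants $r_n>0$, we have $V^{(n)}=O_P(r_n)$ if and only if $G^{(n)}=O_P(r_n)$. The same holds for $o_P$.

For gamma kernels, the width can be computed.

**Corollary 3** Let $X$ satisfy A1 with $\lambda=0$ and $\mathcal D=(0,\infty)$. Fix $b>0$, and let $\mathcal F$ consist of the functions $k_x=K^G_{x,b}/K^G_{x,b}(x)$ with $x/b\ge0$ rational. For a finite stopping time $\tau$, arrange the numbers

$$\int_{j^2b}^{(j+1)^2b}L_X(\tau,a)\,da,\qquad j=0,1,2,\dots,$$

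in decreasing order as $\ell_1\ge\ell_2\ge\cdots$. Then

$$EV_\tau^p\asymp E\max_{j\ge1}\big(\ell_j\log(1+j)\big)^{p/2},$$

with constants depending only on $p$.

This formula covers boundary, interior and rarely visited design points together, for every bandwidth and horizon.

## 4. Proofs

**Proof of Lemma 3.** Write $q$ as a supremum of continuous linear functionals, and let $s^2$ be the supremum of their variances at $u$. We may assume that $m=Eq(u)>0$ and $\eta\le1/4$. The bound on a one-dimensional Gaussian density gives $P(q(u)<\eta m)\le\eta m/s$. The Gaussian Poincaré inequality gives $\operatorname{Var}q(u)\le s^2$, so the same probability is at most $2s^2/m^2$. The smaller of these bounds is at most $(2\eta^2)^{1/3}\le2\eta^{1/2}$.

For (ii), apply (i) twice with $\eta^{1/2}$ in place of $\eta$: first to $u\mapsto E_v\|Q(u,v)\|$, and then to $v\mapsto\|Q(u,v)\|$ with $u$ fixed. ∎

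**Proof of Lemma 4.** (i) The processes $\chi=(\varphi+\varphi^*)/\sqrt2$ and $\chi^*=(\varphi-\varphi^*)/\sqrt2$ are independent planar Brownian motions. Expand $\int g\,\varphi\cdot d\varphi^*$ in terms of them. The two mixed terms are odd in $\chi^*$, and the term involving only $\chi^*$ has mean zero. Hence

$$E\Big[\int g\,\varphi\cdot d\varphi^*\,\Big|\,\chi\Big]=\frac12\int g\,\chi\cdot d\chi,$$

and Jensen's inequality applies.

(ii) By scaling and subtracting a constant, assume that $a=1$ and $\bar g=0$. Let $Z=Z_{dx}$ and $q(\psi)=E\|Z(g\psi)\|$. This is a seminorm, and by (2.2) it is increasing in $|\psi|$. In particular,

$$h(g)=Eq(|\varphi|)\le2Eq(u).$$

For $j\ge1$, set $I_j=(2^{-j},2^{1-j}]$ and $\xi_j=2^{-j/2}Z(g1_{I_j})$. Let $\gamma_j,\gamma_j^*$ be further independent standard normal variables, and put $H=E\|\sum_j\gamma_j\xi_j\|$. Since $g$ is bounded, the series below converge absolutely in $L^1$.

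*Step 1: $h(g)\le14H$.* Let $2^{-j/2}\eta_j^\pm$ be the maximum of $\pm(u(x)-u(2^{-j}))$ over the closure of $I_j$. For either sign, the sequence $(\eta_j^\pm)$ has the law of $(|\gamma_j|)$. On $I_j$,

$$|u|\le2^{-j/2}\sum_{r\ge0}2^{-r/2}(\eta^+_{j+r}+\eta^-_{j+r}).$$

The $\xi_j$ are independent and symmetric. Therefore $Eq(u)\le2\sum_{r\ge0}2^{-r/2}H\le7H$.

*Step 2: projection of $Q$.* Let $\tilde I_j=I_{j+1}\cup I_j$. Take independent Brownian bridges $v_j$ on $\tilde I_j$, independent of $(\gamma_j)$, and put

$$Y_j=2^{-j/2}\int_{\tilde I_j}g\,dv_j,\qquad H^*=E\Big\|\sum_j\gamma_jY_j\Big\|.$$

Let $e_j$ be the trapezoidal function that vanishes outside $[2^{-j-2},2^{2-j}]$ and equals $(\sqrt2/3)2^{-j/2}$ on $\tilde I_j$. Then $\int(e_j')^2=1$. Extend $u$ to a Brownian motion on $[0,2]$.

Restrict $j$ to one residue class modulo $4$, so that the supports of the $e_j$ have disjoint interiors. The variables $\gamma_j=\int e_j'\,du$ are independent standard normals, and the conditional mean of $u$ given them is $\sum\gamma_je_j$. Realize $v_j$ as $v$ minus its linear interpolation on $\tilde I_j$, extended by zero. These are independent bridges, and the conditional mean of $v$ given them is $\sum v_j$. The conditional mean of $Q(u,v)$ is therefore

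$$Q\Big(\sum\gamma_je_j,\sum v_j\Big)=-\frac{\sqrt2}{3}\sum\gamma_jY_j.$$

Jensen's inequality, summed over the four classes, gives $H^*\le6\sqrt2\,E\|Q(u,v)\|$.

*Step 3: $H\le(1+\sqrt3)H^*$.* Let $m_j$ be the mean of $g$ on $I_j$, so that $m_1=0$. Put

$$\xi_j^0=2^{-j/2}Z\big((g-m_j)1_{I_j}\big),\qquad d_j=2^{-j}(m_{j+1}-m_j).$$

Integration against $dv_j$ is white noise on the mean-zero functions on $\tilde I_j$. This space contains the mean-zero functions on $I_j$. It also contains a unit vector that is constant on each of $I_j$ and $I_{j+1}$. The corresponding components of $Y_j$ have the laws of $\xi_j^0$ and $\gamma_j^*d_j/\sqrt3$. By Jensen's inequality,

$$E\Big\|\sum_j\gamma_j\xi_j^0\Big\|\le H^*,\qquad E\Big\|\sum_j\gamma_j\gamma_j^*d_j\Big\|\le\sqrt3H^*.$$

Now $\xi_j$ has the law of $\xi_j^0+2^{-j}m_j\gamma_j^*$, and $2^{-j}m_j=\sum_{r=1}^{j-1}2^{-r}d_{j-r}$. Thus

$$\sum_j\gamma_j\gamma_j^*2^{-j}m_j=\sum_{r\ge1}2^{-r}\sum_{k\ge1}\gamma_{k+r}\gamma^*_{k+r}d_k.$$

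The expected norm of this expression is at most $\sqrt3H^*$. This proves Step 3, and the three steps give (ii). ∎

### 4.1. Proof of Theorem 1

By monotone convergence, it suffices to treat finite classes. We view such a class as one function $f$ with values in $\mathbb R^d$. The processes $V$ and $G$ are then continuous and start at zero. Define

$$\mathcal E(R)=\{\text{for some }t,\ \min(V_t,G_t)<1\text{ and }\max(V_t,G_t)>R\}.$$

We first prove that

$$P(\mathcal E(R))\le CR^{-1/32}. \tag{4.1}$$

Applied to $f/z$, this gives (3.2). We may assume that $R\ge256$. In Steps 1–3, $X$ is a Brownian motion started at $0$, and $f\in C^1$ has compact support.

*Step 1: a calibrated hitting time.* Let $f^+=f1_{(0,\infty)}$, and let $V^+,G^+$ be the corresponding processes. Define $V^-,G^-$ in the same way on the negative half-line. Then $V\le V^++V^-$ and $G^\pm\le G\le G^++G^-$. By symmetry, it suffices to bound the probabilities of

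$$\mathcal E_1=\{\exists t:G_t<1,\ V_t^+>R/2\},\qquad\mathcal E_2=\{\exists t:V_t<1,\ G_t^+>R/2\}.$$

Both events are empty if $f^+=0$, so assume otherwise.

Let $T_a$ be the hitting time of $a>0$, and put $g(x)=f(a-x)$ on $[0,a]$. On an extension of the probability space, Lemma 1 lets us write $L^{a-x}=|\varphi(x)|^2$ for $x\le a$. The Itô–Tanaka formula and integration by parts give

$$U_{T_a}(f^+)=\int_0^af\,dy-\frac12f(0)L^0-\frac12\int_0^af'(y)L^y\,dy=-\int_0^ag\,\varphi\cdot d\varphi.$$

The martingale $U_{t\wedge T_a}(f^+)$ is bounded in $L^2$, because the expected time in $(0,a)$ before $T_a$ is finite. Doob's inequality and Lemma 4(i) yield

$$P(V^+_{T_a}>z)\le2h(g)/z. \tag{4.2}$$

This argument uses only that $f$ is $C^1$ on $[0,a]$.

Furthermore, $G^+_{T_a}=E[\,\|\int g\,\varphi\cdot d\varphi^*\|\mid\varphi\,]$ is a continuous seminorm of $\varphi$ with mean $h(g)$. Lemma 3(i) and Markov's inequality give

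$$P(G^+_{T_a}<1)\le2h(g)^{-1/2},\qquad P(G^+_{T_a}>z)\le h(g)/z. \tag{4.3}$$

The function $a\mapsto EG^+_{T_a}$ is continuous, by dominated convergence and the almost sure continuity of $T_a$ at each fixed $a$. It tends to $0$ as $a\to0$. It tends to infinity as $a\to\infty$, since Brownian motion is recurrent. Choose $a$ so that $h(g)=R^{1/2}$.

*Step 2: the event $\mathcal E_1$.* If $G^+_{T_a}\ge1$, every $t$ with $G_t<1$ precedes $T_a$. By (4.2) and (4.3),

$$P(\mathcal E_1)\le2R^{-1/4}+4R^{-1/2}.$$

*Step 3: the event $\mathcal E_2$.* In the same way,

$$P(\mathcal E_2)\le P(V_{T_a}<1)+2R^{-1/2}.$$

Put $h_0=h(g-\bar g)$. We distinguish two cases.

Suppose first that $h_0\ge R^{1/4}$. Itô's formula gives

$$U_{T_a}(f)=\int_0^af\,dy+\frac12\int_0^ag'|\varphi|^2dx-\frac12\int_{-\infty}^0f'(y)L^y\,dy. \tag{4.4}$$

By Lemma 1, we may take the last term to be conditionally independent of $\varphi$ given $|\varphi(a)|$. Write the first coordinate as $\varphi_1(x)=x\varphi_1(a)/a+\beta(x)$, where $\beta$ is a Brownian bridge. Replace $\beta$ by an independent copy $\tilde\beta$, and keep $\varphi_1(a)$, $\varphi_2$ and the last term of (4.4) fixed. This produces a conditionally independent copy $\tilde U$ of $U=U_{T_a}(f)$. Their difference is $Q(u,v)$, where

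$$u(x)=\frac{\sqrt2\,x\varphi_1(a)}{a}+\frac{\beta(x)+\tilde\beta(x)}{\sqrt2},\qquad v=\frac{\beta-\tilde\beta}{\sqrt2}.$$

Here $v$ is a Brownian bridge independent of $u$. The process $u$ has the law of a Brownian motion plus an independent centered Gaussian linear function. Jensen's inequality and Lemma 4(ii) give $E\|Q(u,v)\|\ge h_0/C$. By the Cauchy–Schwarz inequality and Lemma 3(ii),

$$P(\|U\|<1)^2\le P(\|U\|<1,\ \|\tilde U\|<1)\le P(\|Q(u,v)\|<2)\le Ch_0^{-1/4}.$$

Hence $P(V_{T_a}<1)\le CR^{-1/32}$.

Suppose next that $h_0<R^{1/4}$. Since $E(\int_0^a\varphi\cdot d\varphi^*)^2=a^2$, we have $h(g)\le h_0+a\|\bar g\|$. Thus $a\|\bar g\|\ge R^{1/2}-R^{1/4}$. Decompose

$$U_t(f)=\bar gX_t+U_t\big((f-\bar g)1_{(0,\infty)}\big)+U_t\big((f-\bar g)1_{(-\infty,0]}\big).$$

Consider the interval from the last zero of $X$ before $T_a$ to $T_a$. On it, the first term changes by $a\bar g$. The third term is constant, because its quadratic variation is constant. If $V^0$ is the running maximal norm of the second term, it follows that

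$$a\|\bar g\|\le2V_{T_a}+2V^0_{T_a}.$$

Consequently $V_{T_a}<1$ forces $V^0_{T_a}>R^{1/2}/4$. By (4.2) applied to $f-\bar g$, this has probability at most $8R^{-1/4}$. This proves (4.1) for Brownian motion and smooth $f$.

*Step 4: general martingales and functions.* A continuous local martingale is a time change of a Brownian motion, possibly on an extended space. The event $\mathcal E(R)$ for the martingale is contained in the corresponding event for that Brownian motion. Conditioning on $X_0$ and translating gives (4.1) for smooth $f$.

For Borel $f$, stop at the time $\tau_n$ when $\int(1+\|f\|^2)\,d\rho_t$ reaches $n$. The measure $\nu=E\rho_{\tau_n}$ is finite, and $f\in L^2(\nu)$. Approximate $f$ in $L^2(\nu)$ by compactly supported $C^1$ functions. The associated processes $V$ and $G$ converge in probability, uniformly up to $\tau_n$. For $V$ this is Doob's inequality. For $G$ it follows from $E\|Z_\rho(f)\|\le(d\int\|f\|^2d\rho)^{1/2}$. The inequalities defining $\mathcal E(R)$ are strict, so the bound passes to the limit. Letting $n\to\infty$ gives (4.1).

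*Step 5: moments.* Let $V^\theta_t,G^\theta_t$ be computed from the path on $[\theta,t]$. By (2.2) and the triangle inequality,

$$V_t-V_\theta\le V^\theta_t\le2V_t,\qquad G_t-G_\theta\le G_t^\theta\le G_t. \tag{4.5}$$

Let $(A,B)$ be either $(V,G)$ or $(G,V)$. Put $\theta=\inf\{t:A_t>z\}$, so that $\{\theta<\tau\}=\{A_\tau>z\}$. If $A_\tau>2z$ and $B_\tau<\delta z$, then $A^\theta_\tau>z$ and $B^\theta_\tau<2\delta z$. Apply (3.2) to the process restarted at $\theta$, conditionally on $\theta<\tau$. For $\delta\le1/2$ this gives

$$P(A_\tau>2z)\le\varepsilon(1/(2\delta))\,P(A_\tau>z)+P(B_\tau\ge\delta z).$$

Integration against $pz^{p-1}dz$ yields

$$2^{-p}EA_\tau^p\le\varepsilon(1/(2\delta))\,EA_\tau^p+\delta^{-p}EB_\tau^p.$$

By stopping earlier, we may assume that $A_\tau$ is bounded, and remove this restriction by monotone convergence. Choosing $\delta$ with $\varepsilon(1/(2\delta))\le2^{-p-1}$ proves (3.1).

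*Step 6: diffusions.* Let $s$ be the scale function, with $s'(x)=\exp(-\int^x2\mu_0/\sigma^2)$. Then $Y=s(X)$ is a continuous local martingale with $dY=s'(X)\,dM$. For $\tilde f=(f/s')\circ s^{-1}$,

$$U_t(f)=\int_0^t\tilde f(Y)\,dY,\qquad\int f_1f_2\,d\rho_t=\int_0^t(\tilde f_1\tilde f_2)(Y)\,d\langle Y\rangle.$$

The pairs $(X,\mathcal F)$ and $(Y,\tilde{\mathcal F})$ therefore have the same $V$ and $G$. ∎

**Remark 4** Theorem 1 also holds, for stopping times of $X$, when an endpoint is instantaneously reflecting. An example is a square-root diffusion with positive drift at zero that violates Feller's condition. In this case $s(X)$ is a time change of reflecting Brownian motion. It can be realized as $\psi(Y)$, where $Y$ is a continuous local martingale and $\psi$ is the folding map with slopes $\pm1$. Step 6 then applies with $(\tilde f\circ\psi)\psi'$ in place of $\tilde f$.

### 4.2. Proof of Theorem 2

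In this subsection, constants may depend on the quantities allowed in the theorem. It suffices to show that $P(\mathcal E(R))\to0$, uniformly over finite classes and initial laws. The strong Markov property and Step 5 above then give the result.

As in Step 6, we pass to natural scale. Measured in the clock $\langle M\rangle$, the process up to its next jump is a Brownian motion killed at a locally bounded rate $\kappa$. As in Step 4, we may assume that $f$ is $C^1$, supported in $S$, and not identically zero. Put $w_S=w(dx)>0$.

*Step 1: trials.* Fix states $\alpha'<\alpha<\min S$ and $\beta>\max S$ close to $S$. A *trial* starts when the process is in $S$. It ends at the next jump or the next exit from $(\alpha',\beta)$, whichever comes first. The following trial starts at the first time, from then on, at which the process is in $S$. Let $\zeta_n$ be the end of trial $n$, with $\zeta_n=\infty$ if that trial never starts.

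Trials do not accumulate in finite time, and $U(f)$ and $G$ change only during trials. On $S$, the local time is the sum of the jointly continuous local times of the trials. By Lemma 1, the maximum over $S$ of the local time of one trial has bounded conditional mean. Hence

$$E\max_{y\in S}L_X(\zeta_n,y)\le Cn. \tag{4.6}$$

Call a trial *successful* if it reaches $\alpha$ and afterwards exits at $\beta$, without a jump. Its part after the first visit to $\alpha$ is a *passage*. Given the past, each trial succeeds with probability at least some $\eta>0$.

Every passage starts at $\alpha$ and ends at $\beta$. By the strong Markov property at these two times, passages can be replaced by independent draws from their common law without changing the law of $X$. In particular, on the event that there are at least $m$ passages, the first $m$ are conditionally independent and identically distributed given the remaining pieces of the path.

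*Step 2: the law of a passage.* A passage is a Brownian path from $\alpha$ to its first visit to $\beta$, reweighted by

$$\exp\Big(-\int\kappa(y)L^y\,dy\Big)\,1\{L^{\alpha'}=0\}.$$

Put $a=\beta-\alpha$. By Lemma 1 and the additivity of squared Bessel processes of dimension zero, averaging over the local time below $\alpha$ gives a factor $\exp(-c_0L^\alpha)$ with $0\le c_0<\infty$. Thus $L^{\beta-x}=|\varphi(x)|^2$ on $[0,a]$, where the density of $\varphi$ with respect to planar Wiener measure is proportional to

$$\exp\Big(-\int_0^a\kappa(\beta-x)|\varphi(x)|^2dx-c_0|\varphi(a)|^2\Big).$$

The two coordinates of $\varphi$ are independent centered Gaussian processes with the same law. On the Cameron–Martin space, the quadratic form in the exponent is at most $C\int|\varphi'|^2$. Therefore each coordinate has covariance at least $\delta^2$ times that of Brownian motion, in the sense of quadratic forms, for some $\delta>0$. Also, $\varphi$ almost surely has no zero on $(0,a]$. The local time of a passage therefore has a positive minimum on $S$.

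*Step 3: both processes exceed one after enough trials.* For a large integer $r$, set

$$n=\max\big(r,\lceil r^2/w_S^2\rceil\big).$$

We claim that, uniformly in $f$ and the initial law,

$$P\big(\zeta_n<\infty,\ \min(V_{\zeta_n},G_{\zeta_n})<1\big)\to0\qquad(r\to\infty). \tag{4.7}$$

By Step 2, there is $\eta'>0$ such that each trial, with conditional probability at least $\eta'$, adds at least $\eta'$ to the local time throughout $S$. Apply Chebyshev's inequality to the centered counts of such trials and of successes. Outside an event of probability $C/n$, finiteness of $\zeta_n$ implies both

$$G_{\zeta_n}\ge\sqrt n\,w_S/C\ge r/C$$

and that at least $m=\lceil\eta n/2\rceil$ passages have occurred. This proves the assertion for $G$.

For $V$, let $U$ be the value of $U(f)$ at the end of passage $m$, when that passage exists. Put $g(x)=f(\beta-x)$. By Itô's formula, each passage contributes $\int f\,dy+\frac12\int g'|\varphi|^2dx$. Resample the first $m$ passages to obtain $\tilde U$. Taking normalized sums and differences of old and new coordinates gives

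$$U-\tilde U=Q_m:=\sum_{i=1}^{2m}\int_0^ag'u_iv_i\,dx,$$

where all $u_i,v_i$ are independent and have the coordinate law of Step 2.

By the covariance bound and Jensen's inequality, $E\|Q_m\|$ is at least $\delta^2$ times its value for standard Brownian motions. In that case, put $x_0=\beta-\max S$ and condition each $u_i$ on $u_i(x_0)=\sqrt{x_0}\gamma_i$. Its conditional mean equals $\sqrt{x_0}\gamma_i$ on the support of $g$. Since $g$ vanishes at both endpoints, integration by parts gives

$$E\|Q_m\|\ge\delta^2\sqrt{x_0}\,E\Big\|\sum_{i=1}^{2m}\gamma_i\int g\,dv_i\Big\|\ge\frac{\sqrt m\,w_S}{C}\ge\frac rC.$$

The Cauchy–Schwarz inequality and Lemma 3(ii) now give

$$P(\text{passage }m\text{ exists and }\|U\|<1)^2\le P(\|Q_m\|<2)\le Cr^{-1/4}.$$

This proves (4.7). It remains to consider times $t\le\zeta_n$.

*Step 4: the first $n$ trials.* Suppose first that $n=r$. Each trial, with its terminal jump omitted, is a stopped continuous local martingale. Choose $R_0$ so that the right side of (4.1) is at most $r^{-2}$, and apply (4.1) to $f/2$ in each trial. By (4.5), outside an event of probability $1/r$,

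$$\min(V_t,G_t)<1\quad\Longrightarrow\quad\max(V_t,G_t)\le2rR_0\qquad(t\le\zeta_n).$$

Suppose next that $n>r$. Then $nw_S^2\le2r^2$. Following van der Vaart and van Zanten (2005), we dominate the local time by a fixed measure. Let $\vartheta$ be the first time at which $\max_SL_X(t,\cdot)=rn$. By (4.6), $P(\vartheta<\zeta_n)\le C/r$. Moreover,

$$G_\vartheta\le\sqrt{rn}\,w_S\le2r^{3/2}.$$

The exponential martingale shows that $U_\vartheta$ satisfies the hypothesis of Lemma 2 with $\rho=rn\,dx$. Hence $E\|U_\vartheta(f)\|\le Cr^{3/2}$, and Doob's inequality gives $P(V_\vartheta>r^2)\le Cr^{-1/2}$.

In both cases, taking $R=\max(2rR_0,r^2)$ and using (4.7), we obtain a bound on $P(\mathcal E(R))$ that tends to zero as $r\to\infty$. The bound is uniform in $f$ and the initial law. ∎

### 4.3. Proof of Theorem 3

(i) Cut $[0,\tau]$ at the jumps, and let $V^j,G^j$ be computed on segment $j$. They are zero if that segment does not occur. In natural scale, each segment is a stopped continuous local martingale. Theorem 1 shows that $EV^j$ and $EG^j$ agree up to an absolute factor. Now use

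$$V_\tau\le\sum_jV^j\le2(N_\tau+1)V_\tau,\qquad G_\tau\le\sum_jG^j\le(N_\tau+1)G_\tau.$$

(ii) For each word $u$ in the letters $\pm1$ of length at most $n$, choose an interval $D_u$ with center $x_u$ and radius $r$. Take these intervals to be disjoint, and start at $x_\emptyset$. If $u$ has length less than $n$, a jump from $x\in D_u$ goes to $x_{(u,1)}$ when $x\ge x_u$, and to $x_{(u,-1)}$ otherwise. All other jumps have size one.

Let $\tau$ be the time of jump $n$, or the first time the path reaches an endpoint of its current interval, if this is earlier. Let $\mathcal F$ consist of

$$f_\omega=\sum_{k=0}^{n-1}\omega_{k+1}1_{D_{(\omega_1,\dots,\omega_k)}},\qquad\omega\in\{\pm1\}^n.$$

Suppose that no endpoint is reached, and let $\omega$ be the word followed by the path. Then $U_\tau(f_\omega)$ is the sum of the absolute increments of $W$ over the first $n$ intervals between jumps. This sum has mean $n/\sqrt2$. Hence $EV_\tau\ge n/2$ for large $r$.

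Given the path, there is a fixed sign function $\epsilon_t$ with the following property. Each $f_\omega(X_t)$ agrees with $\epsilon_t$ on an initial run of segments, has the opposite sign on at most one segment, and then vanishes. Therefore

$$G_\tau\le3E\Big[\sup_{t\le\tau}\Big|\int_0^t\epsilon\,dW^*\Big|\ \Big|\ X\Big]\le6\sqrt\tau.$$

Since $E\tau\le n$, the claim follows. ∎

### 4.4. Proofs of the corollaries

**Proof of Corollary 1.** By Doob's inequality, the left side of (1.2) lies between $EV_T^2/4$ and $EV_T^2$. Given $X$, the process on the right is $Z_{\rho_T}$. The variance of its supremum norm is at most $\sup_f\int f^2d\rho_T\le\pi G_T^2/2$. The right side therefore lies between $EG_T^2$ and $(1+\pi/2)EG_T^2$. Apply (3.1). ∎

**Proof of Corollary 2.** By (3.2),

$$P(V^{(n)}>Rzr_n)\le P(G^{(n)}\ge zr_n)+CR^{-1/32}.$$

The same holds with $V$ and $G$ interchanged. Both assertions follow. ∎

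**Proof of Corollary 3.** Fix the path, and put $m^2=\max_j\ell_j\log(1+j)$ and $A_j=[j^2b,(j+1)^2b)$. By Theorem 1, it suffices to show that $G_\tau\asymp m$.

We have $k_x(u)=e^{-D(x,u)/b}$, where $D(x,u)=x\log(x/u)-x+u$. The inequalities $\log t\le t-1$ and, for $t\ge1$, $\log t\ge t-1-(t-1)^2/2$ give

$$D(x,u)\ge(\sqrt u-\sqrt x)^2,\qquad D(x,u)\le2(\sqrt u-\sqrt x)^2\quad(u\ge x). \tag{4.8}$$

Let $R_j$ be the supremum of $|Z_{\rho_\tau}(1_I)|$ over intervals $I\subset A_j$. It is the range of a Brownian motion run for time $\rho_\tau(A_j)$. Each $k_x$ is unimodal, so integration over its level sets and (4.8) give

$$|Z_{\rho_\tau}(k_x)|\le\sum_jR_j\sup_{A_j}k_x\le C\max_jR_j.$$

Since $P(\max_jR_j>zm)\le4\sum_{j\ge1}(1+j)^{-z^2/8}$, we obtain $G_\tau\le Cm$.

Conversely, among the $j$ cells of largest mass, select at least $j/4$ whose indices differ by at least $4$. By (4.8), on a selected cell $A_i$ we have $k_{i^2b}\ge e^{-2}$, while $k_{l^2b}\le e^{-9}$ for every other selected index $l$. These functions, together with zero, are thus separated by at least $\sqrt{\ell_j}/C$ in $L^2(\rho_\tau)$. Sudakov's minoration gives $G_\tau\ge\sqrt{\ell_j\log(1+j)}/C$. Maximizing over $j$ completes the proof. ∎
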